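# Tight Bounds for Learning to Screen

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online screening, items arrive one at a time and each must be retained or discarded on the spot. With probability $1-\delta$, the retained items must contain an optimal assignment of the whole stream to $k$ slots in $d$ categories. Cohen, Hassidim, Kaplan, Mansour and Moran (2019) showed that a training set helps, but left a gap between their upper and lower bounds. We close this gap for every training-set size. For long streams and small $\delta$, a training set as long as the stream is as good, up to constants, as knowing the distribution, and the optimal number of retained items is $\Theta\big(k\log(2+\frac dk\log\frac d\delta)\big)$. When categories are large, $k+O\big(\sqrt{kd\log(d/\delta)}\big)$ items suffice with no training at all. Our algorithm builds on the reference list of Virtual+, a secretary algorithm designed for online adversarial attacks. We also show that any substitutable selection rule can be screened with $k\ln\ln(k/\delta)+O(k)$ items, with an optimal leading constant.

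## 1 Introduction

Many decision systems begin with a filter that chooses which inputs deserve costly attention. The filter is usually learned from past data, so it is natural to ask how much that data is worth. Cohen et al. (2019) formalized this question as *learning to screen*.

In their motivating example, a firm fills $k$ positions in $d$ departments from a stream of $n$ applicants. It wants to interview few of them and still make exactly the hires it would have made after interviewing everyone. Two features make this difficult.

1. **Exactness:** Rejections are final, and losing one member of the optimal assignment counts as failure.
2. **Coupling:** An applicant may suit several departments, with a different value in each, so one arrival can shift the standard in all of them.

To our knowledge, the best bounds are still those of Cohen et al. Without training data, they retain $O(k\log(k/\delta))$ items in expectation. With $n$ training items, they retain
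$$O\big(k(\log d+\log\log(n/k)+\log\log(1/\delta))\big).\tag{1}$$
They also give instances that require $\Omega(k\log\log(1/\delta))$ items even when the distribution is known. This leaves open whether the terms in $d$ and $n$ are necessary, and hence whether learning from a sample is inherently worse than knowing the distribution.

**Main Contributions.** Our starting point is the Virtual+ algorithm of Mladenovic et al. (2022), which decides when to attack a data stream by testing each arrival against a running reference list. We use two such lists. The second includes the training data and has quotas that grow with time. Our contributions are as follows.

- We give a polynomial-time algorithm, Virtual-Screen, for any number $m\ge0$ of training items (Theorem 1).
- We prove a matching lower bound, which separates the cost of deciding online from the cost of learning (Theorem 2).
- We extend the doubly logarithmic guarantee from assignments to all substitutable selection rules (Theorem 3).

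## 2 Background and Preliminaries

**Assignments.** An item $x$ has a value $v_i(x)\in[0,1]$ in each category $i\in[d]$, with value zero where it is ineligible. Given a finite set $Y$ of items and quotas $\mathbf c=(c_1,\dots,c_d)$, an assignment consists of disjoint sets $Y_i\subseteq Y$ with $|Y_i|\le c_i$. Its value is $\sum_i\sum_{x\in Y_i}v_i(x)$. This is equivalent to the model of Cohen et al., where empty slots are filled by dummy items of value zero.

Our algorithm breaks ties by adding to each $v_i(x)$ an infinitesimal multiple of an independent uniform number in $(0,1)$, drawn once. Almost surely, all weights are then positive and all optima are unique. We write $\mathrm{OPT}(Y,\mathbf c)$ for the set of items in the optimal assignment.

**Reference Lists.** Virtual+ maintains the $k$ best items seen so far, whether or not it selected them. After a sampling phase, it selects every arrival that enters this list until its budget runs out. Its analysis rests on the symmetry of a random order: the rank of the $j$-th item among the first $j$ is uniform, and these ranks are independent. In particular, the $j$-th item enters the list with probability at most $k/j$. The same bound holds for any list of at most $k$ items that depends only on the *set* of the first $j$ items.

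**Notation.** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Comparison with an integral gives
$$\sum_{t=1}^{M}\min\{k/t,\;K/M\}\le k\big(1+\ln(K/k)\big)\qquad\text{for }K\ge k.\tag{2}$$

## 3 Online Screening

### 3.1 Screening as a Secretary Problem

A secretary algorithm has a fixed budget and captures as much of the optimum as it can. A screening algorithm must capture the entire optimum while spending as little as it can.

> **Online Screening Model.**
> - **The parameters.** The algorithm knows $n$, $\delta\in(0,1/2]$, and positive integer quotas $\mathbf k=(k_1,\dots,k_d)$ with sum $k$.
> - **The training set $T$.** It first sees $m\ge0$ independent items from an unknown distribution $\mathcal D$. These cannot be assigned.
> - **The stream $X$.** It then sees $n$ further independent items from $\mathcal D$. Each is added to the retained set $S$ on arrival or lost, although its values may be remembered.
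> - **The objective.** The algorithm *succeeds* if $S$ admits an assignment as valuable as the best assignment of $X$. It is *valid* if it succeeds with probability at least $1-\delta$ for every $\mathcal D$. Its cost is $\mathbb E|S|$.

Throughout, let
$$\ell=\ln(d/\delta),\qquad y=\min\{\ell,\ \ln(1+n/m)\},$$
with $y=\ell$ when $m=0$. The optimal cost is governed by two quantities:
$$\Psi_{\rm online}=k\ln\Big(1+\sqrt{\tfrac{d\ell}{k}}\Big),\qquad \Psi_{\rm learn}=d\ell\,\ln\Big(1+y\min\big\{1,\tfrac{k}{d\ell}\big\}\Big).$$

### 3.2 Virtual-Screen for Assignment Problems

Consider first the case $m=0$. After a fraction $t$ of the stream, about $tk_i$ of the items finally assigned to category $i$ have arrived. Together, these items form an optimal assignment of the prefix for the quotas they occupy. Moreover, enlarging quotas never removes an item from an optimum. A reference list with quotas slightly above $tk_i$ therefore contains every item needed so far. The only random quantities to control are $d$ counts, however strongly the categories interact.

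With training data, we apply the same reasoning to an enlarged optimum of the training set and the stream together.

If $m>n$, we keep only $n$ training items. Let $N=m+n$ and list the items as $z_1,\dots,z_N$, training items first. Put $H_j=\{z_1,\dots,z_j\}$ and $X_j=H_j\setminus T$. Define
$$s(\mu,\lambda)=\frac{2\lambda}{\ln(1+\sqrt{\lambda/\mu})},\qquad \lambda_r=\ell+2\ln(2r+2),\qquad q_i=\Big\lceil\tfrac Nn\big(k_i+\sqrt{2k_i\lambda_0}+2\lambda_0\big)\Big\rceil .$$
For $r\ge1$, *block* $r$ consists of the positions $j$ with $N2^{-r}<j\le N2^{1-r}$. In that block we use the quotas
$$K_i(j)=\big\lfloor q_i\,j/N+2s(q_i2^{1-r},\lambda_r)\big\rfloor .$$

> **Algorithm 1: Virtual-Screen**
>
> **Sampling phase:** Observe $T$ and the first $\lfloor\delta n/(2k)\rfloor$ stream items. Retain none of them.
>
> **Selection phase:** For each later position $j$:
> 1. Compute $R=\mathrm{OPT}(X_j,\mathbf k)$ and $R'=\mathrm{OPT}(H_j,\mathbf K(j))$.
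> 2. Retain $z_j$ if it belongs to both lists.

**Theorem 1.** *For all quotas, $n\ge1$, $m\ge0$ and $\delta\le1/2$, Virtual-Screen is valid and*
$$\mathbb E|S|\le k+O(\Psi_{\rm online}+\Psi_{\rm learn}).$$

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $n\ge kd/\delta$ and $m\ge0$, and let the quotas differ by at most one. For every valid algorithm there is a distribution on which*
$$\mathbb E|S|\ge(1-\delta)k+c(\Psi_{\rm online}+\Psi_{\rm learn}).$$
*The bound without $\Psi_{\rm learn}$ holds for one fixed distribution, even if the algorithm needs to succeed only on that distribution. When $d=k$, that distribution forces $\mathbb E|S|\ge(1-o(1))k\ln\ln(k/\delta)$ as $\delta\to0$.*

In this range, the optimal cost for the worst quota vector is therefore $\Theta(k+\Psi_{\rm online}+\Psi_{\rm learn})$. When $\delta k$ is negligible compared with the two $\Psi$ terms, the theorems also determine the order of the excess over $k$.

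**Connection to Prior Work.** The proofs are in §A and §B. The test against $R$ alone is the greedy rule of Cohen et al. Their learning algorithm combines it with thresholds fitted to the training set and analyzes them by uniform convergence. Our analysis instead compares all lists with a single assignment that does not depend on the arrival order. It uses only exchangeability, so Theorem 1 also holds when an adversary chooses the $N$ items and their order is random.

## 4 Screening for Substitutable Rules

A *substitutable rule of size $k$* maps each finite set $Y$ of items to a subset $\sigma(Y)$ of size at most $k$, such that
$$x\in\sigma(Y)\ \text{ and }\ x\in Y'\subseteq Y\quad\Longrightarrow\quad x\in\sigma(Y').$$
Items may carry independent random tags to distinguish copies and break ties. Optimal assignments are substitutable by Lemma 1 in §A. So are maximum-weight bases of matroids, such as spanning forests and linearly independent sets of features, since an item is chosen exactly when heavier items do not span it.

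Such rules need not have categories whose quotas could be enlarged. We therefore replace the second list by a vote among several lists. Suppose $m\ge n$, and let $q=\lceil4\log_2(5k/\delta)\rceil$. Take disjoint groups $G_1,\dots,G_q$ of $\lfloor(n-1)/q\rfloor$ training items each. Retain an arrival $x$ if both of the following hold:

- $\sigma$ chooses $x$ from the stream seen so far.
- $x\in\sigma(G_a\cup\{x\})$ for at least half of the indices $a$.

**Theorem 3.** *For every substitutable rule of size $k$ and every distribution, this algorithm satisfies $\sigma(X)\subseteq S$ with probability at least $1-\delta$, and*
$$\mathbb E|S|\le k\big(1+\ln(2q)\big)=k\ln\ln(k/\delta)+O(k).$$

The proof is in §C. By the last part of Theorem 2, the leading constant cannot be improved.

## 5 Consequences

We now read off the optimal cost in the range covered by Theorem 2.

| Setting | Cohen et al. (2019) | This paper |
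|---|---|---|
| $m=n$ | Equation (1) | $\Theta(k\ln(2+d\ell/k))$ |
| $m=0$ | $O(k\log(k/\delta))$ | $\Theta(k+d\ell\ln(1+\min\{\ell,k/d\}))$ |

**Q1: Is a sample as good as the distribution?** Yes, up to constants. For $m\ge n$ we have $\Psi_{\rm learn}\lesssim\Psi_{\rm online}$. The term in $n$ disappears from (1), and $\log d$ becomes at most doubly logarithmic.

**Q2: When is training unnecessary?** If $k\ge d\ell\ln^2\ell$, then $k+O(\sqrt{kd\ell})$ items suffice with $m=0$. The exponential benefit of training is thus confined to small quotas.

**Q3: How much training is needed for small quotas?** For $d=k$, the optimal cost is $\Theta(k(\ln\ell+y))$. To match an algorithm that knows $\mathcal D$ within a constant factor, $m\ge n/\ell^{O(1)}$ is necessary and sufficient.

## 6 Conclusion

We determined the cost of online screening up to absolute constants, for every amount of training data. The upper bound holds for all parameters. The lower bound assumes $n\ge kd/\delta$, a sufficiently small $\delta$, and balanced quotas, which are the worst case. Tight bounds for each individual unbalanced quota vector, and the exact constants in Theorem 1, remain open.

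## A Proof of Theorem 1

In this appendix and the next, let
$$\kappa=k/d,\qquad a=\kappa\ln\big(1+\sqrt{\ell/\kappa}\big),\qquad f(u)=\min\Big\{\kappa,\frac{\ell}{1+u}\Big\},\qquad b=\int_0^yf(u)\,du .$$
With $\theta=\max\{1,\ell/\kappa\}$, we have $\ell/(\theta+u)\le f(u)\le2\ell/(\theta+u)$. Integrating, and using $\ln(1+z)\ge(\ln2)\min\{1,z\}$, gives
$$\Psi_{\rm online}=da,\qquad \Psi_{\rm learn}\le db\le2\Psi_{\rm learn},\qquad f(0)\le\min\{\kappa,\sqrt{\kappa\ell}\}\lesssim a.\tag{3}$$
In particular, $b\lesssim a$ whenever $y=O(1)$. Discarding training items beyond the first $n$ is therefore harmless, and we assume $m\le n$.

*Proof.* We use two lemmas, proved at the end of this appendix.

**Validity.** Condition on the unordered pool $\Pi=T\cup X$, including the tie-breaking numbers. Its order is uniformly random. Let $(B_1,\dots,B_d)$ be the optimal assignment of $\Pi$ with quotas $\mathbf q$, and let $B=\bigcup_iB_i$. These sets do not depend on the order. Since weights are positive, either $B=\Pi$ or $|B_i|=q_i$ for all $i$. We consider three events.

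*Event A: either $B=\Pi$, or $|B_i\cap X|\ge k_i$ for all $i$.* If $|B_i|=q_i$, then $|B_i\cap X|$ is hypergeometric with mean $\mu\ge k_i+\sqrt{2k_i\lambda_0}+2\lambda_0$. It falls below $k_i$ with probability at most $e^{-(\mu-k_i)^2/(2\mu)}\le e^{-\lambda_0}$.

*Event B: $|B_i\cap H_j|\le K_i(j)$ for all $i$ and $j$.* By Lemma 2, this fails for a given category in block $r$ with probability at most $e^{-\lambda_r}$.

*Event C: no item of $\mathrm{OPT}(X,\mathbf k)$ arrives in the sampling phase.* Each stream position holds an optimal item with probability at most $k/n$. So this event fails with probability at most $\delta/2$.

Since $d\sum_{r\ge0}e^{-\lambda_r}=\delta\pi^2/24<\delta/2$, all three events hold with probability at least $1-\delta$. Suppose they do, and let $z_j\in\mathrm{OPT}(X,\mathbf k)$.

- Event A and Lemma 1(i) give $z_j\in B$.
- Event B and Lemma 1(ii) then give $z_j\in\mathrm{OPT}(H_j,\mathbf K(j))$.
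- Lemma 1(ii), applied to the pool $X$ with quotas $\mathbf k$, gives $z_j\in\mathrm{OPT}(X_j,\mathbf k)$.

By Event C, $z_j$ arrives in the selection phase, so it is retained.

**Number of retained items.** By the symmetry bound of §2,
$$\mathbb P(z_j\in S)\le\min\Big\{\frac{k}{j-m},\ \frac{\sum_iK_i(j)}{j}\Big\}.\tag{4}$$
Let $\bar q=\sum_iq_i/d$, so that $\bar q\lesssim\kappa+\ell$. Put $s_r=s(\bar q2^{1-r},\lambda_r)$. As a function of $\mu$, $s$ is increasing and $s/\mu$ is decreasing. Hence $s(q_i2^{1-r},\lambda_r)\le(1+q_i/\bar q)s_r$, and in block $r$,
$$\sum_iK_i(j)\le d\bar q\,j/N+4ds_r.\tag{5}$$
Also, the sum of $1/j$ over any block is at most one.

Let $r_0=\lceil\log_2\max\{1,\kappa/\ell\}\rceil$. Then $\lambda_r/(\bar q2^{1-r})\gtrsim2^{r-r_0}$, so
$$s_r\lesssim\lambda_r2^{(r_0-r)/2}\quad(r\le r_0),\qquad s_r\lesssim\frac{\lambda_r}{r-r_0}\quad(r>r_0).\tag{6}$$
Every position in the selection phase exceeds both $m$ and $\delta n/(2k)$. Its block index is therefore at most
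$$\bar r=1+\log_2\min\{1+n/m,\ 4\kappa e^\ell\}.$$
It follows that $\bar r-r_0\lesssim1+y$. We also have $\lambda_r\lesssim\ell r$ for all $r\ge1$, and $\lambda_r\lesssim\ell+r_0$ for $r\le\bar r$.

**Case 1: $\kappa\ge\ell$.** Summing the second bound in (4) and using (5),
$$\mathbb E|S|\le d\bar q\,n/N+4d\sum_{1\le r\le\bar r}s_r .$$
By Cauchy–Schwarz, the first term is at most $k+\sqrt{2kd\lambda_0}+2d\lambda_0+d=k+O(d\sqrt{\kappa\ell})$. By (6),
$$\sum_{1\le r\le\bar r}s_r\lesssim\ell\,2^{r_0/2}\sum_{r\ge1}r2^{-r/2}+(\ell+r_0)\ln(2+y)\lesssim\sqrt{\kappa\ell}+\ell\ln(1+y).$$
The last step uses $r_0\ln(2+y)\lesssim\ell r_0\lesssim\sqrt{\kappa\ell}$. In this case $b=\ell\ln(1+y)$ and $\sqrt{\kappa\ell}\lesssim a$, so the claim follows from (3).

**Case 2: $\kappa<\ell$.** Now $r_0=0$, and (5) and (6) give $\sum_iK_i(j)\lesssim d\ell/r$ in each block $r\le\bar r$.

By (2) and (4), the positions $m<j\le2m$ contribute at most $k(1+\ln(C\ell/\kappa))\lesssim da$, for an absolute constant $C\ge1$.

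For $j>2m$ we have $k/(j-m)\le2k/j$. Such positions in block $r$ therefore contribute $O(df(r-1))$. Since $f$ is nonincreasing and $\bar r\lesssim1+y$,
$$\sum_{1\le r\le\bar r}f(r-1)\lesssim f(0)+b\lesssim a+b .$$
Thus $\mathbb E|S|\lesssim d(a+b)$. ∎

**Lemma 1.** *Let $(B_i)$ be the optimal assignment of a pool $\Pi$ for some quotas, and let $B=\bigcup_iB_i$. Let $Y\subseteq\Pi$, and let $\mathbf c$ be any quota vector.*

*(i) If $c_i\le|B_i\cap Y|$ for all $i$, then $\mathrm{OPT}(Y,\mathbf c)\subseteq B$.*

*(ii) If $c_i\ge|B_i\cap Y|$ for all $i$, then $B\cap Y\subseteq\mathrm{OPT}(Y,\mathbf c)$.*

*Proof.* The assignment $(B_i\cap Y)$ is optimal for $Y$ with quotas $|B_i\cap Y|$. Otherwise, a better one could be combined with $(B_i\setminus Y)$ to improve $(B_i)$. Both claims therefore follow from the classical monotonicity property
$$\mathbf c\le\mathbf c'\quad\Longrightarrow\quad\mathrm{OPT}(Y,\mathbf c)\subseteq\mathrm{OPT}(Y,\mathbf c').$$

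To verify it, split the categories into unit slots, so that the slots of $\mathbf c$ are among those of $\mathbf c'$. View the two optima as matchings $M$ and $M'$. Suppose $x$ is covered by $M$ but not by $M'$. The component of $x$ in $M\triangle M'$ is a path $P$ starting at $x$, and it enters each of its slots by an edge of $M$. Hence $M\triangle P$ is feasible for $\mathbf c$, and $M'\triangle P$ is feasible for $\mathbf c'$. Their total weight equals that of $M$ and $M'$, so both are optimal. But $M\triangle P$ omits $x$, contradicting uniqueness. ∎

**Lemma 2.** *Fix a set $A$ of at most $q$ items in a uniformly ordered pool of size $N$, and let $Z_j=|A\cap H_j|$. For any block $r$ and any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$Z_j\le qj/N+2s(q2^{1-r},\lambda)\quad\text{for all } j \text{ in the block}.$$

*Proof.* We may assume that $A$ and the block are nonempty. Let $j_0$ be the first position of the block. Put $\mu=q2^{1-r}$, $x=s(\mu,\lambda)$ and $\mu_0=\mathbb EZ_{j_0}\le\mu$.

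The sequence $Z_j/j$ is a reverse martingale. The moment generating function of $Z_{j_0}$ is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4), and hence that of a Poisson variable with mean $\mu_0$. Doob's maximal inequality and the Chernoff calculation give
$$\mathbb P\Big(\max_{j\ge j_0}\frac{j_0Z_j}{j}\ge\mu_0+x\Big)\le e^{\,x-(\mu_0+x)\ln(1+x/\mu_0)}\le e^{-\frac x2\ln(1+x/\mu)}.$$
Since $\ln(1+z)\le z$, we have $x/\mu\ge\sqrt{\lambda/\mu}$, so the right side is at most $e^{-\lambda}$. Finally, $j\le2j_0$ throughout the block. ∎

## B Proof of Theorem 2

*Proof.* All $o(1)$ terms tend to zero as $\delta\to0$, uniformly in the other parameters. Note that $\ell\to\infty$ in this limit.

**The instances.** Each item receives a uniformly random label in $[d]$ and has positive value only in that category. We reveal all labels to the algorithm in advance. We use two information models.

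- In the *cardinal model*, values are independent, uniform on $(0,1)$, and observed.
- In the *ordinal model*, values are drawn in the same way, but the algorithm observes only the order of the items seen so far within each category.

Call a stream item *essential* if it is among the $k_i$ best stream items with its label $i$. Success requires retaining every essential item. Let $W$ be the expected number of retained items that are not essential.

Fix a category. Write $h\in[\kappa/2,2\kappa]$ for its quota and $\nu$ for its number of stream items. Since $n/d\ge\kappa e^\ell$, a Chernoff bound gives
$$\nu\ge n/(2d)\ge he^\ell/4\tag{7}$$
except with probability $e^{-\kappa e^\ell/8}\le8/(\kappa e^\ell)$. The expected number of essential items is thus at least $k-8\delta$. An algorithm with failure probability $\delta'$ therefore satisfies
$$\mathbb E|S|\ge(1-\delta')k-8\delta+W.\tag{8}$$
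Since $da\gtrsim1$, the term $8\delta$ will be absorbed by taking $\delta_0$ small.

Call a stream item *plausible* if, given the information available on its arrival, it is essential with probability at least $\gamma=e^{-\ell/2}$. Lemma 3 below has the following consequence for any algorithm with failure probability at most $2\delta$.

> $(\ast)$ Mark some of the plausible items, possibly in hindsight. If each category has at least $L$ marked items with probability at least $p$, then at least $(p-4\sqrt\delta)\,dL$ marked items are retained in expectation.

**Step 1: the cost of deciding online.** Work in the cardinal model, and condition on labels satisfying (7) for the given category. Write $U$ for one minus an item's value. We show that, with probability $1-o(1)$, the category has $\Omega(a)$ plausible items that are not essential.

*Case 1: $h\le\ell/256$.* Call a stream item *good* if $U\le\ell/(4\nu)$. Suppose a good item is among the $h$ best stream items of its category when it arrives. It is essential if no later item beats it, which has probability at least $(1-\ell/(4\nu))^\nu\ge\gamma$. So it is plausible.

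The number $G$ of good items is at least $\ell/8$ with probability $1-o(1)$. Given $G$, their relative ranks are independent and uniform. The number that enter the top $h$ on arrival is therefore $h$ plus a sum of independent Bernoulli variables with means $h/g$, for $h<g\le G$. Exactly $h$ of these items are essential.

The Bernoulli sum has mean at least $h\ln(\ell/(16h))$, which tends to infinity uniformly over this range of $h$. By Chebyshev's inequality, with probability $1-o(1)$ the sum is at least
$$(1-o(1))\,h\ln\frac{\ell}{16h}\gtrsim a.\tag{9}$$

*Case 2: $h>\ell/256$.* Put $\Delta=\sqrt{h\ell}/128\le h/8$ and $p=(h+2\Delta)/\nu\le1/2$. Let $Z_t$ count the items with $U\le p$ among the first $t$ stream items of the category. Consider the items in the first $\lfloor\nu/2\rfloor$ positions that satisfy $h+\Delta\le\nu U\le h+2\Delta$.

Both $\Delta$ and $\Delta^2/h$ tend to infinity. By the inequalities of Chebyshev and Kolmogorov, the following hold with probability $1-o(1)$:

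- There are at least $\Delta/4$ such items.
- At least $h$ stream items have $\nu U<h+\Delta$, so none of the items under consideration is essential.
- $Z_t\le tp+\Delta$ for every $t$.

Take one of these items, arriving at position $t$ with $Z_t\le tp+\Delta$. We show that it is plausible. The future count $Z_\nu-Z_t$ is binomial with mean $\mu=(\nu-t)p\in[h/2,2h]$. On the event $E=\{Z_\nu-Z_t\le\mu-3\Delta\}$ we have $Z_\nu\le h$, so the item is essential.

Choose $p'$ with $(\nu-t)p'=\mu-4\Delta\ge0$. Under this parameter, $E$ has probability at least $1/2$ by Chebyshev's inequality. Applying Cauchy–Schwarz to the likelihood ratio gives
$$\frac14\le\mathbb P_p(E)\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^{\nu-t}\le\mathbb P_p(E)\,e^{32\Delta^2/\mu}\le\mathbb P_p(E)\,e^{\ell/256}.$$
Thus $\mathbb P_p(E)\ge\gamma$ for large $\ell$. Finally, $\Delta/4\gtrsim\sqrt{\kappa\ell}\ge a$.

Applying $(\ast)$ now gives $W\gtrsim da$. With (8), this proves the bound for a fixed distribution. When $d=k$, every quota is one, and (9) gives $W\ge(1-o(1))k\ln\ell$.

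**Step 2: the cost of learning.** We show that in the ordinal model,
$$W\ge c_1db-C_1da\tag{10}$$
for absolute constants $c_1,C_1>0$. By (3), we may assume $y\ge6$.

Let the category have $m'$ training items, and put $N'=m'+\nu$. With probability at least $1/2$, both (7) and $m'\le4m/d$ hold. Condition on such labels. Then $\ln(N'/m')\ge y-\ln8>y/4$, where the left side is infinite if $m'=0$.

Number the category's items from $1$ to $N'$, training items first, and put $u_j=\ln(N'/j)$. Consider the positions with $u_j\le y/4$. They all belong to the stream, and (7) gives $j\ge2h$. Mark item $j$ if its rank among the first $j$ items is at most
$$\rho_j=\Big\lfloor\min\Big\{h,\frac{\ell}{2(1+u_j)}\Big\}\Big\rfloor .$$
The expression inside the floor is at least one, so $\rho_j\ge f(u_j)/4$.

Suppose a marked item has rank $\rho$ on arrival. By independence of the relative ranks, the conditional probability that no later item beats it is
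$$\prod_{t=j+1}^{N'}\Big(1-\frac\rho t\Big)=\binom j\rho\Big/\binom{N'}\rho\ge\Big(\frac j{eN'}\Big)^{\rho}\ge\gamma .$$
In that event it is essential. So every marked item is plausible.

The number of marked items is a sum of independent Bernoulli variables, with mean
$$\sum_j\frac{\rho_j}{j}\ge\frac18\int_0^{y/4}f(u)\,du\ge\frac b{32}.$$
Moreover $b\ge3$, since $f\ge1/2$ on $[0,y]$. By the Paley–Zygmund inequality, at least $b/64$ items are marked with probability bounded below by an absolute constant. For small $\delta_0$, $(\ast)$ shows that $\Omega(db)$ marked items are retained in expectation.

It remains to subtract the essential ones. Item $j$ is both marked and essential with probability at most $\min\{\ell/j,\,h/\nu\}$. Summed over at most $\nu$ distinct positions, this is at most $\min\{h,2\sqrt{h\ell}\}\lesssim a$. This proves (10).

**Step 3: from ordinal to arbitrary algorithms.** We use the Ramsey argument of Moran et al. (1985) and Correa et al. (2019). Fix a valid algorithm and $\eta>0$, and let $V=\{1/2,1/3,\dots\}$.

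For each $t\le n$, color each $(m+t)$-element subset of $V$ by a finite table. The table has one entry for each ordering of these values, each labeling, and each sequence of earlier decisions. The entry is the probability of retaining stream item $t$, rounded down to a multiple of $\eta/(2n)$. Applying Ramsey's theorem once for each $t$ gives an infinite set $V'\subseteq V$ on which all these colorings are constant.

Choose large finite sets $V_1,\dots,V_d\subseteq V'$ lying in disjoint intervals, and let category $i$ draw its values uniformly from $V_i$. Make the sets large enough that a tie has probability at most $\eta/2$. Comparisons across categories are now determined by the labels, so the tables define an algorithm in the ordinal model. It can be coupled to make the same decisions as the original algorithm with probability at least $1-\eta$.

For $\eta\le\delta$, apply (8) and (10) to this ordinal algorithm. The original algorithm then satisfies
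$$\mathbb E|S|\ge(1-\delta)k-8\delta+c_1db-C_1da-\eta(k+n).$$
Take $\eta\le\delta/(k+n)$. Step 1 gives another distribution with $W\ge c_2da$ for an absolute constant $c_2>0$. Since $\max\{c_2a,\ c_1b-C_1a\}\gtrsim a+b$, one of the two distributions proves the theorem. ∎

**Lemma 3.** *In either information model, suppose the algorithm fails with probability at most $2\delta$. Let $D$ be the number of categories in which it discards a plausible item. Then $\mathbb ED\le4\sqrt\delta\,d$.*

*Proof.* Let $\mathcal F_t$ contain the labels, the algorithm's random bits, and its observations up to stream item $t$. Let $x_i$ be the first plausible item discarded in category $i$, if there is one. Set $M_i(t)=1$ until $x_i$ arrives. From then on, set
$$M_i(t)=\mathbb P(x_i\text{ is not essential}\mid\mathcal F_t).$$
Let $D_t$ be the number of the $x_i$ that have arrived by time $t$.

Given the labels, the categories are independent, and each step reveals information about only one of them. So at most one factor $M_i$ changes in a step. Either it makes a martingale step, or it drops from $1$ to at most $1-\gamma$ while $D_t$ increases by one. Hence
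$$(1-\gamma)^{-D_t}\prod_iM_i(t)$$
is a nonnegative supermartingale starting at $1$.

On success, every $M_i(n)$ equals $1$. Therefore $\mathbb E[(1+\gamma D)\mathbf 1_{\rm success}]\le1$, which gives
$$\mathbb E[D\mathbf 1_{\rm success}]\le2\delta/\gamma=2\sqrt{\delta d}.$$
Failure contributes at most $2\delta d$ more. ∎

## C Proof of Theorem 3

*Proof.* Let $g=\lfloor(n-1)/q\rfloor$. For an item $x$, let $p(x)$ be the probability that $x\in\sigma(G\cup\{x\})$, where $G$ consists of $g$ independent items. By symmetry,
$$\mathbb E\,p(x)\le\frac{k}{g+1}\le\frac{kq}{n}.$$

**Validity.** Fix a stream position, condition on its item $x$, and write $p=p(x)$. The other stream items contain $q$ disjoint groups of size $g$. If $x\in\sigma(X)$, then by substitutability $x$ is chosen against each of these groups. So $\mathbb P(x\in\sigma(X)\mid x)\le p^q$.

The number $V$ of favorable training votes is binomial with parameters $q$ and $p$, independently of the other stream items. Hence
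$$\mathbb P(V<q/2\mid x)\le2^{q/2}\,\mathbb E[2^{-V}\mid x]=\big(\sqrt2\,(1-p/2)\big)^q.$$
An item of $\sigma(X)$ is always chosen from its own prefix, so only the vote can exclude it. Since $p(1-p/2)\le1/2$, the conditional probability that $x$ belongs to $\sigma(X)$ and is discarded is at most
$$\big(\sqrt2\,p(1-p/2)\big)^q\le2p\,2^{-q/2}.$$
Summing over the stream, the failure probability is at most $2kq\,2^{-q/2}\le5k\,2^{-q/4}\le\delta$.

**Number of retained items.** By Markov's inequality, an item wins the vote with probability at most $2\,\mathbb Ep(x)\le2kq/n$. The $t$-th stream item is chosen from its prefix with probability at most $k/t$. Equation (2) gives $\mathbb E|S|\le k(1+\ln(2q))$. ∎

## D Related Work

**Secretary algorithms.** The reference list originates in the Virtual algorithm of Babaioff et al. (2007). Mladenovic et al. (2022) simplified its acceptance rule to obtain Virtual+. Kesselheim et al. (2013) test arrivals against an optimal matching of the prefix, and Kesselheim et al. (2014) scale capacities with time for packing programs. Kaplan et al. (2022) study online matching with a sample. Overbooking (Ezra et al., 2018) and shortlists (Agrawal et al., 2019) allow more than $k$ items to be kept. These works approximate the optimal value, whereas screening must recover an exact optimum.

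**Covering random optima.** Monotonicity properties of optimal assignments go back to Shapley (1962). Goemans and Vondrák (2006) showed that a set only a logarithmic factor larger than the rank contains, with high probability, the optimal basis of a random subset of a known matroid. The inequality $\mathbb P(x\in\sigma(X)\mid x)\le p^q$ in §C is a form of their boosting argument. Theorem 3 combines it with a vote on a single training set and with the online reference list.
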